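\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=3cm]{geometry}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short eigenvalue analysis of a block triangular preconditioner for double saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider block tridiagonal double saddle point matrices with a symmetric positive definite leading block, constraint blocks of full row rank, and zero $(2,2)$ and $(3,3)$ blocks. For a block triangular preconditioner built from symmetric positive definite approximations, Balani Bakrani, Bergamaschi, Mart\'inez and Hajarian showed that the nonreal eigenvalues lie in the open unit disc centered at $1$, and that the real ones are bounded through a quadratic and a cubic polynomial. We give a shorter proof. Eliminating the first and third unknowns leaves a sum of two symmetric matrices, and a classical perturbation bound turns this sum into one scalar equation. That equation yields both polynomials and slightly sharper bounds, with no assumption on the scaling of the approximations. A small example shows that two subsidiary inequalities in the preprint version of their analysis need correction.
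\end{abstract}

\medskip
\noindent\textbf{AMS classification:} 65F08, 65F10, 15A42.

\smallskip
\noindent\textbf{Keywords:} Double saddle point problems. Preconditioning. Eigenvalue bounds.

\section{Introduction}

The subject of this note is the preconditioning of linear systems $\mathcal{A}w=b$ whose matrix has the \textit{double saddle point} form
\begin{equation}\label{eq:A}
\mathcal{A}=\begin{pmatrix}A&B^{T}&0\\B&0&C^{T}\\0&C&0\end{pmatrix}.
\end{equation}
Throughout, $A\in\R^{n\times n}$ is symmetric positive definite (SPD), and $B\in\R^{m\times n}$ and $C\in\R^{l\times m}$ have full row rank. Applications of such systems and of their variants are discussed in \cite{BeikBenzi,BBMH}.

Block diagonal preconditioners for \eqref{eq:A} were analyzed by Huang and Ma \cite{HuangMa} and by Bradley and Greif \cite{BradleyGreif}. In \cite{BBMH}, Balani Bakrani, Bergamaschi, Mart\'inez and Hajarian studied the block triangular preconditioner
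\begin{equation}\label{eq:Q}
\mathcal{Q}=\begin{pmatrix}\widehat A&B^{T}&0\\0&-\widehat S&C^{T}\\0&0&\widehat X\end{pmatrix},
\end{equation}
where $\widehat A$, $\widehat S$ and $\widehat X$ are SPD approximations of $A$ and of the two Schur complements. Their main result is given in Theorems 5--7 of \cite{BBMH}; our statement numbers and corrections refer to the arXiv version of July 2023. It places the nonreal eigenvalues of $\mathcal{A}\mathcal{Q}^{-1}$ in the disc $|\lambda-1|<1$, extending the $2\times2$ block analysis of Simoncini \cite{Simoncini}. It also bounds the real eigenvalues by means of a quadratic and a cubic polynomial.

Most of the work in \cite{BBMH} concerns the real eigenvalues. The unknowns are eliminated from first to last, which requires the inverse of a Schur complement $Z(\lambda)$. The quadratic is solved and its roots are estimated in order to prove that $Z(\lambda)$ is definite outside an interval. A Rayleigh quotient of $Z(\lambda)^{-1}$ then gives the cubic, whose roots are located by a further lemma. Bergamaschi, Ferronato and Mart\'inez \cite{BFM} follow the same steps for matrices with nonzero $(2,2)$ and $(3,3)$ blocks. More recently, for a different preconditioner, Liang and Huang \cite{LiangHuang} eliminated two unknowns at once and took a Rayleigh quotient at the remaining one.

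We also eliminate two unknowns at once, the first and the third. A Rayleigh quotient at the middle unknown is not enough for our purpose, since it loses the information on the smallest eigenvalue of the third preconditioned block when $l<m$. We use instead a consequence of Weyl's inequality, proved below in three lines. It shows that every real eigenvalue outside the spectral interval of $\widehat A^{-1}A$ satisfies
\[
\frac{\lambda}{\lambda-1}=\frac{\gamma_S}{\lambda-\gamma_A}+\frac{\xi}{\lambda},
\]
where $\gamma_A$ and $\gamma_S$ lie in the spectral intervals of the first two preconditioned blocks, and $\xi$ is zero or an eigenvalue of the third. The quadratic is the case $\xi=0$ and the cubic is the case $\xi>0$. The bounds follow by comparing terms. Thus the definiteness lemma, the inversion of $Z(\lambda)$, the root formula for the quadratic and the root location lemma for the cubic are all avoided.

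Two ingredients come from earlier work. The treatment of the Rayleigh quotients of a resolvent is that of Bergamaschi \cite{Bergamaschi}. The identity used for the nonreal eigenvalues is a rearrangement of one in \cite{BBMH} and \cite[(2.14)]{BFM}, written so that no case distinction or normalization is needed. Both are proved here.

One statement in Theorems 5--7 of \cite{BBMH} cannot be proved as printed. The first inequality of Theorem 5 is stated as strict, but equality can occur. We prove the non-strict inequality, which is also what the argument in \cite{BBMH} gives.

The note is organized as follows. Section \ref{sec:main} contains the whole proof. Section \ref{sec:further} treats the case in which only $A$ is approximated, corrects a lower bound in \cite[Theorem 8]{BBMH}, and gives the example that justifies both corrections. Section \ref{sec:concl} concludes.

\section{Eigenvalue analysis of the inexact triangular preconditioner}\label{sec:main}

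Let $\widehat A$, $\widehat S$, $\widehat X$ be arbitrary SPD matrices of orders $n$, $m$, $l$. Following \cite{BBMH}, put $\tilde S=B\widehat A^{-1}B^T$, $\tilde X=C\widehat S^{-1}C^T$ and
\[
\tilde A=\widehat A^{-1/2}A\widehat A^{-1/2},\qquad
R=\widehat S^{-1/2}B\widehat A^{-1/2},\qquad
K=\widehat X^{-1/2}C\widehat S^{-1/2}.
\]
The SPD matrices $\tilde A$, $RR^T$ and $KK^T$ are similar to $\widehat A^{-1}A$, $\widehat S^{-1}\tilde S$ and $\widehat X^{-1}\tilde X$, respectively. Their extreme eigenvalues define the intervals
\[
I_A=[\gamma^A_{\min},\gamma^A_{\max}],\qquad
I_S=[\gamma^S_{\min},\gamma^S_{\max}],\qquad
I_X=[\gamma^X_{\min},\gamma^X_{\max}].
\]
We do not need the assumption $1\in I_A$ made in \cite{BBMH}. All norms are Euclidean.

Scale $\mathcal{A}$ and $\mathcal{Q}$ on both sides by $\operatorname{diag}(\widehat A,\widehat S,\widehat X)^{-1/2}$. Then $\lambda$ is an eigenvalue of $\mathcal{A}\mathcal{Q}^{-1}$ if and only if some $(x;y;z)\neq0$, which we call its eigenvector, satisfies
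\begin{align}
\tilde Ax-\lambda x&=(\lambda-1)R^Ty,\label{eq:1}\\
Rx+\lambda y&=(\lambda-1)K^Tz,\label{eq:2}\\
Ky&=\lambda z.\label{eq:3}
\end{align}
Zero is not an eigenvalue. Indeed, for $\lambda=0$ these equations give $x^*\tilde Ax=-(Rx)^*y=z^*Ky=0$, so that $x=0$, and then $y=0$ and $z=0$ by the rank assumptions. Moreover,
\begin{equation}\label{eq:nondeg}
\lambda\notin I_A\quad\Longrightarrow\quad y\neq0\ \text{ and }\ \lambda\neq1 .
\end{equation}
Otherwise \eqref{eq:1} gives $x=0$. If $\lambda=1$, then \eqref{eq:2} gives $y=0$. So $y=0$ in either case, and $z=0$ by \eqref{eq:3}, a contradiction.

We begin with the nonreal eigenvalues.

\begin{Theorem}\label{th:complex}
Let $\lambda\notin\R$ be an eigenvalue of $\mathcal{A}\mathcal{Q}^{-1}$ with eigenvector $(x;y;z)$. Then
\begin{equation}\label{eq:disc}
|\lambda-1|^2=1-\frac{x^*\tilde Ax}{\|y\|^2}\le 1-\gamma^A_{\min}\frac{\|x\|^2}{\|y\|^2}<1 .
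\end{equation}
If $Ky=0$, then $|\lambda-1|^2\le1-\gamma^A_{\min}$.
\end{Theorem}

\begin{proof}
By \eqref{eq:nondeg} we have $y\ne0$, and hence $x\neq0$ by \eqref{eq:1}. Using \eqref{eq:1}, \eqref{eq:2} and \eqref{eq:3} in turn,
\[
x^*\tilde Ax-\lambda\|x\|^2=(\lambda-1)(Rx)^*y=\lambda|\lambda-1|^2\|z\|^2-\bar\lambda(\lambda-1)\|y\|^2 .
\]
Since $\bar\lambda(\lambda-1)=|\lambda-1|^2-1+\lambda$, this reads
\[
x^*\tilde Ax+\bigl(|\lambda-1|^2-1\bigr)\|y\|^2=\lambda\,\Bigl[\|x\|^2+|\lambda-1|^2\|z\|^2-\|y\|^2\Bigr].
\]
The left side and the square bracket are real and $\lambda$ is not, so both vanish. The vanishing of the left side gives \eqref{eq:disc}. If $Ky=0$, then $z=0$, and the vanishing of the bracket gives $\|x\|=\|y\|$.
\end{proof}

For the real eigenvalues we need one classical fact. It follows from Weyl's inequality \cite[Section 4.3]{HJ}, but a direct proof is just as short.

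\begin{Lemma}\label{le:weyl}
Let $G$ and $H$ be real symmetric matrices. Every eigenvalue $\mu$ of $G+H$ has the form $\mu=g+h$, where $h$ is an eigenvalue of $H$ and $g\in[\lambda_{\min}(G),\lambda_{\max}(G)]$.
\end{Lemma}

\begin{proof}
Write the interval as $[c-r,c+r]$, and let $u$ be a unit eigenvector for $\mu$. Then $\|(H-(\mu-c)I)u\|=\|(G-cI)u\|\le r$. As $H$ is symmetric, it has an eigenvalue $h$ with $|h-(\mu-c)|\le r$. Take $g=\mu-h$.
\end{proof}

\begin{Theorem}\label{th:secular}
Let $\lambda\notin I_A$ be a real eigenvalue of $\mathcal{A}\mathcal{Q}^{-1}$ with eigenvector $(x;y;z)$. There are $\gamma_A\in I_A$, $\gamma_S\in I_S$ and an eigenvalue $\xi$ of $K^TK$ such that
\begin{equation}\label{eq:secular}
\frac{\lambda}{\lambda-1}=\frac{\gamma_S}{\lambda-\gamma_A}+\frac{\xi}{\lambda}.
\end{equation}
If $Ky=0$, one can take $\xi=0$.
\end{Theorem}

\begin{proof}
Solve \eqref{eq:1} for $x$ and \eqref{eq:3} for $z$, substitute in \eqref{eq:2}, and divide by $\lambda-1$. This gives
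\begin{equation}\label{eq:middle}
\Bigl(G+\frac1\lambda K^TK\Bigr)y=\frac{\lambda}{\lambda-1}\,y,\qquad G=R(\lambda I-\tilde A)^{-1}R^T,
\end{equation}
with $y\ne0$. By Lemma \ref{le:weyl}, there are an eigenvalue $\xi$ of $K^TK$ and a unit vector $v$ such that
\begin{equation}\label{eq:split}
\frac{\lambda}{\lambda-1}=v^*Gv+\frac{\xi}{\lambda}.
\end{equation}
If $Ky=0$, then \eqref{eq:middle} gives \eqref{eq:split} directly, with $\xi=0$ and $v=y/\|y\|$.

Put $\gamma_S=\|R^Tv\|^2\in I_S$. Then $v^*Gv/\gamma_S$ is a Rayleigh quotient of $(\lambda I-\tilde A)^{-1}$. The eigenvalues of this matrix lie in the set $\{1/(\lambda-t):t\in I_A\}$, which is an interval because $\lambda\notin I_A$. Hence $v^*Gv/\gamma_S=1/(\lambda-\gamma_A)$ for some $\gamma_A\in I_A$.
\end{proof}

The nonzero eigenvalues of $K^TK$ are those of $KK^T$, so either $\xi=0$ or $\xi\in I_X$. To state the bounds, write $t_+=\max\{t,0\}$ and
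\[
\alpha_0=\frac{\gamma^S_{\min}}{\gamma^A_{\max}+\gamma^S_{\min}},\qquad
\alpha_1=\frac{\gamma^A_{\min}\gamma^X_{\min}}{\gamma^S_{\max}+\gamma^X_{\min}},\qquad
\beta=\gamma^A_{\max}+\gamma^S_{\max}.
\]

\begin{Theorem}\label{th:real}
Every real eigenvalue $\lambda$ of $\mathcal{A}\mathcal{Q}^{-1}$ satisfies
\begin{equation}\label{eq:bound}
\min\{\alpha_0,\alpha_1\}<\lambda<\beta+(\gamma^X_{\max}-1)_+ .
\end{equation}
If $\lambda\notin I_A$, let $\gamma_A,\gamma_S,\xi$ be as in Theorem \ref{th:secular}, with $\xi=0$ when $Ky=0$.
\begin{enumerate}
\item[(i)] If $\xi=0$, then $\alpha_0<\lambda<\beta$ and
\begin{equation}\label{eq:quadratic}
\lambda^2-(\gamma_A+\gamma_S)\lambda+\gamma_S=0 .
\end{equation}
\item[(ii)] If $\xi>0$, as must be the case when $\lambda\notin(\alpha_0,\beta)$, then $\gamma_X=\xi$ belongs to $I_X$ and
\begin{equation}\label{eq:cubic}
\lambda^3-(\gamma_A+\gamma_S+\gamma_X)\lambda^2+(\gamma_S+\gamma_X+\gamma_A\gamma_X)\lambda-\gamma_A\gamma_X=0 .
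\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
For $\lambda\in I_A$, \eqref{eq:bound} holds because $\alpha_1<\gamma^A_{\min}$ and $\gamma^A_{\max}<\beta$. Let $\lambda\notin I_A$. Clearing denominators in \eqref{eq:secular} gives \eqref{eq:quadratic} or \eqref{eq:cubic}. Also $\lambda>0$, since for $\lambda<0$ the two sides of \eqref{eq:secular} have opposite signs.

\textit{Upper bounds.} We may assume $\lambda>\gamma_A$. The right side of \eqref{eq:secular} is then positive, so $\lambda>1$ and the left side exceeds $1+1/\lambda$. Therefore
\[
1<\frac{\gamma_S}{\lambda-\gamma_A}+\frac{\xi-1}{\lambda}\le\frac{\gamma_S+(\xi-1)_+}{\lambda-\gamma_A},
\qquad\text{so}\qquad \lambda<\beta+(\xi-1)_+ .
\]

\textit{Lower bounds.} Since $\alpha_0<1$, we may assume $\lambda<1$. Then \eqref{eq:secular} reads
\[
\frac{\gamma_S}{\gamma_A-\lambda}=\frac{\lambda}{1-\lambda}+\frac{\xi}{\lambda},
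\]
so $\lambda<\gamma_A$. If $\xi=0$, then $\lambda/(1-\lambda)>\gamma_S/\gamma_A$, that is, $\lambda>\gamma_S/(\gamma_A+\gamma_S)\ge\alpha_0$. If $\xi>0$, then $\gamma_S/(\gamma_A-\lambda)>\xi/\lambda$, that is, $\lambda>\gamma_A\xi/(\gamma_S+\xi)\ge\alpha_1$.
\end{proof}

This completes the proof of the main result. The next two remarks only compare it with the original statements.

\begin{Remark}
Theorem \ref{th:complex} is \cite[Theorem 5]{BBMH}, with the correction noted in the introduction. Theorem \ref{th:real}(i) gives the quadratic of \cite[Theorem 6]{BBMH} and its bound $\min\{\gamma^A_{\min},\alpha_0\}\le\lambda\le\beta$ for $Ky=0$. Theorem 7 of \cite{BBMH} asserts \eqref{eq:cubic} for real eigenvalues outside $[\min\{\gamma^A_{\min},\alpha_0\},\beta]$. This interval contains $I_A\cup(\alpha_0,\beta)$, so the assertion follows from Theorem \ref{th:real}(ii). The bound in that theorem,
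\[
\min\Bigl\{\alpha_0,\ \frac{\gamma^A_{\min}\gamma^X_{\min}}{\gamma^X_{\min}+\gamma^S_{\max}+\gamma^A_{\min}\gamma^X_{\min}}\Bigr\}\le\lambda\le\gamma^A_{\max}+\gamma^S_{\max}+\gamma^X_{\max},
\]
follows from \eqref{eq:bound}, where $\alpha_1$ has a smaller denominator and the upper end is smaller by $\min\{1,\gamma^X_{\max}\}$.
\end{Remark}

\begin{Remark}
Our $\gamma_X$ is an eigenvalue of $\widehat X^{-1}\tilde X$, whereas the proof in \cite{BBMH} takes $\gamma_X=\|K^Tz\|^2/\|z\|^2$. That choice can also be read off \eqref{eq:middle}. Let $\lambda\notin I_A\cup(\alpha_0,\beta)$ and $M=\frac{\lambda}{\lambda-1}I-G$. Since \eqref{eq:split} with $\xi=0$ would force $\lambda\in(\alpha_0,\beta)$, the matrix $M$ is definite. From $My=K^Tz$ we get $y^*My=\lambda\|z\|^2\ne0$, and $\|K^Tz\|^2/(\lambda\|z\|^2)=y^*M^2y/y^*My$ is a weighted mean of the eigenvalues of $M$. Hence \eqref{eq:split}, and with it \eqref{eq:cubic}, holds for this value of $\xi$ and a suitable $v$.
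\end{Remark}

\section{Real eigenvalues of the simplified preconditioner}\label{sec:further}

Suppose now that only $A$ is approximated, so that $\widehat S=\tilde S$ and $\widehat X=\tilde X$. Then $I_S=I_X=\{1\}$, and \eqref{eq:cubic} becomes, with $\gamma=\gamma_A$,
\begin{equation}\label{eq:simple}
\lambda^3-(2+\gamma)\lambda^2+(2+\gamma)\lambda-\gamma=0 .
\end{equation}

\begin{Theorem}\label{th:simple}
For each $\gamma>0$, equation \eqref{eq:simple} has exactly one positive root $\lambda^+(\gamma)$, and $\lambda^+(\gamma)>\gamma/2$. If $\widehat S=\tilde S$ and $\widehat X=\tilde X$, every real eigenvalue of $\mathcal{A}\mathcal{Q}^{-1}$ satisfies
\begin{equation}\label{eq:simplebound}
\min\Bigl\{\lambda^+(\gamma^A_{\min}),\ \gamma^A_{\min},\ \frac1{\gamma^A_{\max}+1}\Bigr\}\le\lambda<\gamma^A_{\max}+1 .
\end{equation}
If in addition $l=m$, the last term of the minimum can be omitted, and so $\lambda>\gamma^A_{\min}/2$.
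\end{Theorem}

\begin{proof}
Equation \eqref{eq:simple} is equivalent to $\gamma=\varphi(\lambda)$, where
\[
\varphi(t)=t\,\frac{t^2-2t+2}{t^2-t+1}=t-1+\frac1{t^2-t+1}.
\]
The first expression shows that $0<\varphi(t)<2t$ for $t>0$. The second gives $\varphi'(t)=1-(2t-1)/(t^2-t+1)^2$, which is positive for $0<t\neq1$ because $(t^2-t+1)^2\ge t^2>2t-1$. Thus $\varphi$ is an increasing bijection of $(0,\infty)$ onto itself, and $\lambda^+=\varphi^{-1}$ has the stated properties.

The upper bound in \eqref{eq:simplebound} is that of \eqref{eq:bound}. For the lower bound, let $\lambda\notin I_A$ and apply Theorem \ref{th:real}. If $\xi=1$, then $\lambda=\lambda^+(\gamma_A)\ge\lambda^+(\gamma^A_{\min})$. If $\xi=0$, then $\lambda>\alpha_0=1/(\gamma^A_{\max}+1)$. The latter case does not occur when $l=m$, since $K^TK$ is then nonsingular.
\end{proof}

The bound \eqref{eq:simplebound} implies the first bound of \cite[Theorem 8]{BBMH} and the upper half of the second. The lower half of the second, $\lambda\ge\gamma^A_{\min}/2$, can fail when $l<m$. Theorem \ref{th:simple} shows that it becomes valid with $\min\{\gamma^A_{\min}/2,\,1/(\gamma^A_{\max}+1)\}$ in place of $\gamma^A_{\min}/2$.

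\medskip
\noindent\textbf{Check of the bounds in Theorems \ref{th:complex} and \ref{th:simple}.} One family of matrices accounts for both corrections.

\begin{Example}
Let $a>0$, $A=\operatorname{diag}(a,1)$, $B=I_2$ and $C=(0\ \ 1)$, and let $\widehat A$, $\widehat S$, $\widehat X$ be identity matrices. Then $1\in I_A$, $\widehat S=\tilde S$ and $\widehat X=\tilde X$. The vectors $y=(1,0)^T$, $x=-\lambda y$, $z=0$ satisfy $Ky=0$, and they solve \eqref{eq:1}--\eqref{eq:3} exactly when $\lambda^2-(a+1)\lambda+1=0$.
\begin{itemize}
\item For $a=1/2$ we obtain $\lambda=(3\pm i\sqrt7)/4$ and $|\lambda-1|^2=1/2=1-\gamma^A_{\min}$. The last inequality of Theorem \ref{th:complex} therefore cannot be made strict.
\item For $a=4$ we obtain the eigenvalue $(5-\sqrt{21})/2\approx0.209$. It is smaller than $\gamma^A_{\min}/2=0.5$, and slightly larger than the lower bound $0.2$ in \eqref{eq:simplebound}.
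\end{itemize}
\end{Example}

\section{Conclusions}\label{sec:concl}

For the matrix \eqref{eq:A} and the preconditioner \eqref{eq:Q}, the eigenvalue analysis of \cite{BBMH} reduces to one identity for the nonreal eigenvalues and to the scalar equation \eqref{eq:secular} for the real eigenvalues outside $I_A$. That equation comes from applying Lemma \ref{le:weyl} to the middle block, which replaces the study of the intermediate Schur complement. The resulting bounds on the real eigenvalues are slightly sharper than the original general bounds and do not require $1\in I_A$. Matrices with nonzero $(2,2)$ or $(3,3)$ blocks, as in \cite{BFM}, have not been treated here.

\end{document}
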